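# On Integral Optima of Covering Programs in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when an infinite covering program with integral finite truncations attains its optimum at an integral point. We construct a totally unimodular set covering program, with countably many variables and continuum many constraints, whose optimum is finite and attained, but not at an integral point. We then ask how few constraints an example with countably many variables can have. For integral truncations and an optimal solution with finite row sums, the answer is exactly the least number of closed null sets that cover the unit interval. For totally unimodular set covering and an optimal solution with uniformly convergent row sums, it is exactly the continuum. Whether some totally unimodular set covering example has $\aleph_1$ constraints is independent of ZFC. Extreme points, in contrast, inherit integrality from our truncations in every cardinality.

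## 1 Introduction

A finite covering program with a totally unimodular matrix and integral demands has an integral optimal solution whenever it is feasible. Two facts are behind this: the extreme points are integral, and one of them is optimal. In infinite dimensions the two facts need separate treatment, because a constraint with infinitely many terms need not define a closed set.

Rademacher, Toriello and Vielma [14] study infinite packing and covering programs with complementary slackness as the notion of optimality. When every row and column has finitely many non-zero entries, they show that optimal solutions exist and can be chosen to inherit integrality from the finite truncations [14, Theorem 11]. They propose the integrality of extreme points as a step towards removing the finiteness hypothesis. Existence is known to fail for general infinite programs [1]. We examine inheritance: if an optimal solution does exist, must there be an integral one?

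The answer is negative even for interval matrices. Theorem 6 gives a set covering program on the binary tree, with discounted costs, whose primal and dual optima are attained and equal to $1/3$. All its extreme points are integral, and none of its optimal solutions is.

That program has continuum many constraints, and our main results show that the number of constraints governs the phenomenon. They concern programs with countably many variables. Suppose the truncations are integral in the sense of Assumption 1 below, and some optimal solution has finite row sums. Then the smallest counterexample has exactly $\operatorname{cov}(\mathcal E)$ constraints, where $\operatorname{cov}(\mathcal E)$ is the least number of closed null sets covering $[0,1]$ (Theorem 10).

For balanced set covering programs we can also handle divergent row sums (Theorem 13). It follows that ZFC does not decide whether $\aleph_1$ constraints suffice for a totally unimodular set covering counterexample (Corollary 14). If the row sums of an optimal solution converge uniformly, such a counterexample needs the full continuum, while a balanced one can consistently be smaller (Theorem 16 and Proposition 17). We do not determine the exact threshold for totally unimodular matrices without uniform convergence.

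Section 2 fixes notation and discusses related work. Section 3 contains the basic example, and Section 4 the exact threshold. Section 5 treats balanced and totally unimodular matrices. Section 6 shows that extreme points are unaffected by these obstructions, and corrects [14, Theorem 18].

## 2 Definitions and Previous Work

We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $\mathfrak c=2^{\aleph_0}$. Products carry the product topology. A sum of non-negative terms is the supremum of its finite partial sums, and $0\cdot\infty=0$.

A matrix is *totally unimodular* (TU) if its finite square submatrices have determinants in $\{0,\pm1\}$. A 0/1 matrix is *balanced* if no submatrix is the incidence matrix of an odd cycle. It is an *interval matrix* if its rows can be linearly ordered so that the ones in each column are consecutive. Interval matrices are TU, and TU 0/1 matrices are balanced. We use three finite results.

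**Theorem 1** (see [15]; for ii), [4, 7])**.** *Let $A$ be a finite matrix.*

*i) If $A$ is TU, the extreme points of $\{x: l\le x\le u,\ p\le Ax\le q\}$ are integral for all integral or infinite bounds.*

*ii) If $A$ is balanced, the extreme points of $\{x\ge0: Ax\ge 1\}$ are integral.*

*iii) A pointed rational polyhedron has integral extreme points if every integral objective with a finite minimum has an integral minimum value.*

Let $\operatorname{cov}(\mathcal M)$ and $\operatorname{cov}(\mathcal E)$ be the least numbers of nowhere dense sets and of closed Lebesgue null sets, respectively, that cover $[0,1]$. The second cardinal is studied in [3]. We have $\aleph_1\le\operatorname{cov}(\mathcal M)\le\operatorname{cov}(\mathcal E)\le\mathfrak c$. Let $\operatorname{cof}(\mathcal N)$ be the least size of a family of null sets such that every null set lies in one of them.

**Theorem 2** (see [2, 5])**.**

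*i) Given fewer than $\operatorname{cov}(\mathcal M)$ cofinal subsets of a non-empty countable partial order, some directed subset meets all of them.*

*ii) There is a family of $\operatorname{cof}(\mathcal N)$ sequences $\varphi$, with $\varphi(n)\subseteq\mathbb N$ and $|\varphi(n)|\le n$, such that for every $\pi\in\mathbb N^{\mathbb N}$ some $\varphi$ satisfies $\pi(n)\in\varphi(n)$ for all large $n$.*

*iii) If ZFC is consistent, it is consistent with each of $\mathfrak c=\aleph_1$, $\operatorname{cov}(\mathcal M)>\aleph_1$ and $\operatorname{cof}(\mathcal N)<\mathfrak c$.*

**Definition 3** (Covering Program)**.** For $A\in\mathbb R_+^{I\times J}$ with non-zero rows $a_i$, $b\in\mathbb R_+^I$ and $c\in\mathbb R_+^J$, let

$$\mathcal P_\uparrow=\{x\in\mathbb R_+^J: a_i\cdot x\ge b_i\ \ \forall i\in I\},\qquad \mathcal P_\downarrow=\{y\in\mathbb R_+^I: A^\top y\le c\}.$$

The covering program is

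$$(P)\qquad z^*=\inf\{c\cdot x: x\in\mathcal P_\uparrow\}.$$

It is a *set covering program* if $A$ is a 0/1 matrix and $b=1$. We then identify a row with its support $e\subseteq J$, write $x(e)=\sum_{j\in e}x_j$, and say that $x$ *covers* $e$ if $x(e)\ge1$.

**Definition 4** (Optimality and Summability)**.** As in [14], $x\in\mathcal P_\uparrow$ is *CS optimal* if some $y\in\mathcal P_\downarrow$ satisfies

$$y_i>0\Rightarrow a_i\cdot x=b_i,\qquad x_j>0\Rightarrow (A^\top y)_j=c_j. \tag{1}$$

We call $x\in\mathcal P_\uparrow$ *optimal* if it is CS optimal or $c\cdot x=z^*<\infty$. We call $x$ *summable* if $a_i\cdot x<\infty$ for all $i$. It is *uniformly summable* if for every $\varepsilon>0$ there is a finite $U\subseteq J$ with $\sum_{j\notin U}a_{ij}x_j\le\varepsilon$ for all $i$.

A CS optimal solution has cost $z^*$ [14, Lemma 6]. Our positive results preserve whichever kind of optimality is given. Our examples without integral optima have a CS optimal solution of finite cost, so they apply to both kinds.

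Aharoni and Holzman [1] study the existence of optimal fractional covers in infinite hypergraphs, and [10] gives related counterexamples with edges of size three. Integrality of extreme points is proved for infinite doubly stochastic matrices in [12], for infinite perfect graphs in [6], and for packing polyhedra with integral truncations in [14].

The closest work on rounding is recent. Speegle [17] obtains 0/1 matrices with prescribed margins from a measure on extreme points, discarding a null set for each of countably many rows. Theorem 10 i) builds on the same idea. Wu and Lu [18] round finite fractional covers for closed ideal incidence relations between compact metric spaces. Berge's colouring theorem for balanced hypergraphs is extended to infinite hypergraphs with finite edges in [8]; we need a two-colour version with infinite edges.

Our basic example is inspired by Sierpiński's theorem that a compact interval has no non-trivial partition into countably many closed sets [16]. Its descent along a tree resembles the argument for the hypergraph of sibling sets and branches in [13], although that hypergraph is not balanced.

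## 3 A Program without Integral Optima

We describe the example for a general tree, since we use it again in Section 5.

**Example 5** (Tree Programs)**.** Let $k_n\ge2$ be integers such that $r_n=\prod_{i\le n}(1-1/k_i)$ tends to $0$, and let $r_0=1$. Take a rooted tree in which every node of depth $n-1$ has $k_n$ children. The columns are the nodes other than the root, and $|t|$ denotes the depth of $t$. There are two kinds of rows.

- Every node $s$, including the root, has a *node row* $E_s$. It consists of the children of $s$ and the non-root nodes on the path from the root to $s$, including $s$.
- Every infinite branch in a prescribed set $B$ has a *branch row*, consisting of its non-root nodes.

Choose $y_s>0$ on the node rows with $\sum_s y_s<\infty$. Put $y=0$ on the branch rows and $c=A^\top y$.

Let $x_t=r_{n-1}-r_n=r_{n-1}/k_n$ for $|t|=n$. A path down to depth $n$ has sum $1-r_n$, and the children of its last node have sum $r_n$. Hence every row has sum exactly $1$, and $(x,y)$ satisfies (1). The part of a row below depth $n$ has sum at most $r_n$, so $x$ is uniformly summable. Since $c\cdot x'=\sum_s y_s\,x'(E_s)$, every optimal solution $x'$ satisfies

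$$x'(E_s)=1\quad\text{for every node }s. \tag{2}$$

**Theorem 6.** *There is a set covering program with an interval matrix, countably many variables and $\mathfrak c$ constraints that has a uniformly summable CS optimal solution of cost $1/3$, but no integral optimal solution. Every optimal solution has arbitrarily small positive coordinates.*

*Proof.* In Example 5 take $k_n=2$, all branches, and $y_s=4^{-|s|}/6$. A column $t$ lies in the node rows of its parent, itself and its descendants. This gives $c_t=4^{-|t|}$, $x_t=2^{-|t|}$ and $z^*=\sum_s y_s=1/3$.

Order the nodes and branches so that everything extending $s0$ precedes $s$, and everything extending $s1$ follows $s$. The rows containing $t$ are the block of those extending $t$, together with the parent of $t$, which is adjacent to that block. So the matrix is an interval matrix.

Let $x'$ be optimal, and let $\rho(s)$ be $1$ minus the sum of $x'$ along the path to $s$. By (2), the values of the two children of $s$ add up to $\rho(s)$. Starting at the root, always move to a child of value at most $\rho(s)/2$. Along the resulting branch $\rho$ stays positive. The branch is covered, so $\rho$ tends to $0$. Thus $x'$ has infinitely many positive values on this branch, and they tend to $0$. $\square$

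This program satisfies every hypothesis of [14, Theorem 11], with primal values in $\mathbb Z$ and dual values in $\mathbb R$, except row and column finiteness. A CS optimal pair still exists, but inheritance fails, even if bounded denominators are allowed.

## 4 The Exact Threshold

Because rows may be infinite, we truncate both rows and columns. For finite $S\subseteq I$ and $U\subseteq J$, let

$$\mathcal P_\uparrow(S,U)=\Big\{x\in\mathbb R_+^U:\ \sum_{j\in U}a_{ij}x_j\ge b_i\ \ \forall i\in S\Big\}.$$

Let $F\subseteq\mathbb R_+$ be closed with $0\in F$. Outside Lemma 7 and Section 6, we take $F=\mathbb Z_+$.

**Assumption 1.** Every finite $S_0\subseteq I$ is contained in a finite $S\subseteq I$ such that, for all finite $U\subseteq J$, the extreme points of $\mathcal P_\uparrow(S,U)$ lie in $F^U$.

By Theorem 1, this holds for TU matrices with integral $b$ and for balanced set covering programs.

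**Lemma 7.** *Under Assumption 1, let $x\in\mathcal P_\uparrow$ and $\nu=(S_0,\varepsilon)$, with $S_0\subseteq I$ finite and $0<\varepsilon\le1$. There is a random vector $z^\nu\in F^J$, taking finitely many values, that satisfies the rows in $S_0$ and has $\mathbb E z^\nu\le(1+\varepsilon)x$.*

*Proof.* Take $S$ from Assumption 1. For a large enough finite $U$, the restriction of $(1+\varepsilon)x$ to $U$ lies in $\mathcal P_\uparrow(S,U)$. It therefore dominates a convex combination of extreme points. Extend these by zeros. $\square$

We regard $(z^\nu)$ as a net, with $S_0$ increasing and $\varepsilon$ decreasing. The next lemma shows that a row with finite sum survives passage to a limit.

**Lemma 8.** *Let $J$ be countable, let $x\in\mathbb R_+^J$, and let $(z^\nu)$ be a net of random vectors in $\mathbb Z_+^J$ with $\mathbb Ez^\nu\le2x$. Some subnet converges in distribution to a random $z\in\mathbb Z_+^J$. If $a\ge0$, $a\cdot x<\infty$ and $\Pr(a\cdot z^\nu\ge\beta)\to1$, then $a\cdot z\ge\beta$ almost surely.*

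*Proof.* Markov's inequality in each coordinate shows that the laws are tight, so Prokhorov's theorem gives the subnet. For finite $U$ and $\eta>0$, the portmanteau theorem and Markov's inequality give

$$\Pr\Big(\sum_{j\in U}a_jz_j\ge\beta-\eta\Big)\ \ge\ 1-\frac2\eta\sum_{j\notin U}a_jx_j .$$

Let $U$ increase to $J$, and then let $\eta$ tend to $0$. $\square$

**Proposition 9** (Random Rounding)**.** *Under Assumption 1, let $J$ be countable and $x\in\mathcal P_\uparrow$. There is a random $z\in\mathbb Z_+^J$ with $\mathbb Ez\le x$ such that each row $i$ with $a_i\cdot x<\infty$ is satisfied almost surely.*

*Proof.* Apply Lemma 8 to the net of Lemma 7. The mean of a non-negative coordinate is lower semicontinuous under convergence in distribution. $\square$

The exceptional null set depends on the row, which is why the number of rows matters.

To treat both kinds of optimality together, fix an optimal $x$. Take $y$ from (1) in the CS case, and $y=0$ in the case of finite minimum cost. Define

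$$g(z)=\sum_{i\in I}y_i\,(a_i\cdot z-b_i)^++\sum_{j\in J}(c-A^\top y)_j\,z_j. \tag{3}$$

Thus $g(x)=0$ in the first case, and $g(z)=c\cdot z$ in the second. In both cases $g(x)$ is finite and is the minimum of $g$ on $\mathcal P_\uparrow$. Every feasible $z$ with $g(z)\le g(x)$ is optimal in the same sense as $x$.

The function $g$ is non-decreasing and lower semicontinuous. It is affine on the non-negative vectors that satisfy the rows in $\operatorname{supp}y$. These rows have finite sums at $x$. If $J$ is countable, there are countably many of them, because $A^\top y\le c$.

**Theorem 10** (Exact Threshold)**.** *Consider covering programs with countably many variables that satisfy Assumption 1 and have a summable optimal solution.*

*i) Every such program with fewer than $\operatorname{cov}(\mathcal E)$ constraints has an integral optimal solution.*

*ii) Some such set covering program with $\operatorname{cov}(\mathcal E)$ constraints has none.*

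*Proof.* i) Let $x$ be summable and optimal, and take $z$ from Proposition 9. The rows in $\operatorname{supp}y$ hold almost surely, so $\mathbb Eg(z)\le g(x)$. The closed set $\{g\le g(x)\}\subseteq\mathbb Z_+^J$ therefore has positive probability, and contains a compact set $K$ of positive probability. The sets

$$C_{i,n}=\{z\in K: a_i\cdot z\le b_i-1/n\},\qquad i\in I,\ n\in\mathbb N,$$

are closed and have probability zero. There are fewer than $\operatorname{cov}(\mathcal E)$ of them. It suffices to show that they do not cover $K$.

Since $\mathbb Z_+^J$ embeds topologically in $[0,1]$, we may regard $K$ as a compact subset of $[0,1]$. Let $q:(0,1)\to K$ be the quantile function of $z$ conditioned on $K$. Each $q^{-1}(C_{i,n})$ is Lebesgue null. Its closure adds at most the endpoints $0,1$ and the countably many discontinuities of the monotone function $q$, so it is also null. If the $C_{i,n}$ covered $K$, these closures and $\{0,1\}$ would cover $[0,1]$, contrary to the definition of $\operatorname{cov}(\mathcal E)$.

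ii) Give $\{0,1\}^{\mathbb N}$ the fair coin measure. Taking preimages under binary expansion, cover it by a family $\mathcal K$ of $\operatorname{cov}(\mathcal E)$ closed null sets. Write $f|n$ for the first $n$ digits of $f$.

A *stopping time* is a map $\tau:\{0,1\}^{\mathbb N}\to\mathbb N\cup\{\infty\}$ such that whether $\tau(f)=n$ depends only on $f|n$. For $K\in\mathcal K$, let $\tau_K(f)$ be the first $n$ for which no member of $K$ extends $f|n$. It is infinite exactly on $K$. Let $L$ be the lattice generated, under pointwise minimum and maximum, by the $\tau_K$ and the countably many bounded stopping times. Then $|L|\le\operatorname{cov}(\mathcal E)$, and every $\tau\in L$ is finite almost surely.

The columns of our program are the non-empty binary words $t$, with costs $c_t=2^{-|t|}$. The rows are

$$R_\tau=\{f|\tau(f):\ \tau(f)<\infty\},\qquad\tau\in L.$$

For $x_t=2^{-|t|}$ we have $x(R_\tau)=\Pr(\tau<\infty)=1$. The constant stopping time $n$ gives the row of all words of length $n$. Give this row dual value $2^{-n}$, and all other rows dual value $0$. Then (1) holds, so $x$ is summable and CS optimal, with cost $1$.

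Suppose $z$ is integral and optimal. It then selects exactly one word of each length. Let $\tau(f)$ be the first $n$ with $z_{f|n}=0$. If $\tau$ were finite everywhere, it would be bounded by compactness, and $z$ would violate the row $R_\tau$. Hence $z$ selects exactly the initial segments of some $f$. But $f$ lies in some $K\in\mathcal K$, and then $z(R_{\tau_K})=0$, a contradiction.

It remains to check Assumption 1, for which we use the uncrossing argument for lattice polyhedra [9]. As $L$ is distributive, a finite subset generates a finite sublattice $S$. For any $f$ extending $t$, we have $t\in R_\tau$ exactly when $\tau(f)=|t|$. Consequently

$$1_{R_{\tau\wedge\tau'}}+1_{R_{\tau\vee\tau'}}=1_{R_\tau}+1_{R_{\tau'}}, \tag{4}$$

and the rows of any chain in $S$ form an interval matrix.

Choose a finite set $\Phi\subseteq\{0,1\}^{\mathbb N}$ on which the members of $S$ are pairwise distinct. The function $h(\tau)=\sum_{f\in\Phi}(1-1/\tau(f))$, with $1/\infty=0$, is strictly increasing on $S$. It satisfies $h(\tau\wedge\tau')+h(\tau\vee\tau')=h(\tau)+h(\tau')$.

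Suppose $\mathcal P_\uparrow(S,U)$ is non-empty, and fix a non-negative integral objective. Among the optimal dual solutions $\lambda$, which form a compact set, maximize $\sum_\tau \lambda_\tau h(\tau)^2$. If the support contained two incomparable elements, we could move equal weight from them to their minimum and maximum. By (4) this preserves dual optimality, and it increases the sum. So the support is a chain.

The dual restricted to that chain has the same value and a TU matrix, so this value is an integer. Theorem 1 iii) now gives Assumption 1. Finally, part i) forces $|L|=\operatorname{cov}(\mathcal E)$. $\square$

Summability cannot be omitted from part i), as a variant of [14, Example 7] shows.

**Example 11.** Let $J=\mathbb N$, with rows $\{j,j+1\}$ and $T_j=\{j,j+2,j+4,\dots\}$ for all $j$. Put dual value $2^{-j}$ on $\{j,j+1\}$ and $0$ on $T_j$, and let $c=A^\top y$. Then $x=1/2$ is CS optimal with finite cost. An integral optimal solution would alternate between $0$ and $1$, and would miss $T_1$ or $T_2$.

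Assumption 1 holds nonetheless. Given finitely many rows, add $T_{n+1}$ and $T_{n+2}$ for a large $n$. The earlier $T_j$ become redundant, and the remaining rows form a TU matrix.

## 5 Application to Balanced and Totally Unimodular Matrices

In this section $(P)$ is a set covering program and $J$ is countable. Replacing an optimal $x$ by $\min(x,1)$ preserves feasibility and does not increase $g$, so we assume $x\le1$.

### 5.1 Balanced Matrices

The obstruction in Example 11 does not occur for balanced matrices. The reason is the following version of Berge's two-colouring theorem [4].

**Lemma 12.** *Let $S$ be a countable set of rows of a balanced matrix, and let $D\subseteq J$. There is a partition $D=D_1\cup D_2$ such that both parts meet every $e\in S$ with $|e\cap D|\ge2$.*

*Proof.* We partition $D$ into non-empty sets $C_\alpha$ by transfinite recursion. Let $W_\alpha=D\setminus\bigcup_{\beta<\alpha}C_\beta$. Let $G_\alpha$ be the graph on $W_\alpha$ whose edges are the sets $e\cap W_\alpha$, $e\in S$, of size two, and let $C_\alpha$ be one of its components. By balancedness, $C_\alpha$ is bipartite.

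Suppose $e\in S$ has at least two elements in some $C_\alpha$. Take a shortest path in $G_\alpha$ between two of them. Its inner vertices are outside $e$. If its length were even, its rows together with $e$ would give an odd cycle submatrix. So $e$ meets both sides of $C_\alpha$.

Suppose instead that $|e\cap D|\ge2$ and $e$ meets each $C_\alpha$ at most once. If $e\cap D$ were finite, let $C_\alpha$ be the second to last part meeting it. Then $e\cap W_\alpha$ would be an edge of $G_\alpha$ leaving $C_\alpha$, which is impossible. So $e$ meets infinitely many parts.

Now assign the two sides of each $C_\alpha$ to $D_1$ and $D_2$ by independent fair coins. Each of the countably many rows in question meets both sets almost surely. $\square$

**Theorem 13.** *Let $(P)$ be a balanced set covering program with countably many variables and fewer than $\operatorname{cov}(\mathcal M)$ constraints, for instance countably many. If it has an optimal solution, it has a 0/1 optimal solution.*

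*Proof.* Let $x$ be optimal and let $K=\{z\in\{0,1\}^J: g(z)\le g(x)\}$. We first show that every countable set $S$ of rows is covered by a member of $K$.

We may assume $S\supseteq\operatorname{supp}y$. Let $Z_0$ be the set of 0/1 vectors covering all $e\in S$ with $x(e)<\infty$. Take the random vector of Proposition 9, cap its coordinates at $1$, and raise them to $1$ independently with suitable probabilities. This gives a random $\zeta\in Z_0$ with $\mathbb E\zeta=x$, and hence $\mathbb Eg(\zeta)=g(x)$.

Suppose some $z\in Z_0$ has $g(z)<g(x)$. Then $g(x)>0$, so $g$ is the cost function. As $c\cdot x<\infty$, every row with $x(e)=\infty$ contains columns of arbitrarily small cost. Add to $z$ one column from each such row of $S$, at total cost below $g(x)-g(z)$. The result is the required member of $K$.

Otherwise $g\ge g(x)$ on $Z_0$, so $\zeta$ lies in $Z=Z_0\cap K$ almost surely. The set $Z$ is a non-empty $G_\delta$ subset of $\{0,1\}^J$. By Baire's theorem, it suffices to show that for each $e\in S$ with $x(e)=\infty$, the open set of vectors covering $e$ is dense in $Z$.

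Fix $z\in Z$ and a finite $W\subseteq J$, and let $N=|W|+2$. Since $\mathbb E\zeta(e)=\infty$, some $z'\in Z$ has $z'(e)\ge N$. Form a list consisting of $z'$ and $N-1$ copies of $z$.

If a member $u$ of the list misses $e$, another member $u'$ has $u'(e)\ge2$. Apply Lemma 12 to the set $D$ on which $u$ and $u'$ differ, and replace them by

$$\min(u,u')+1_{D_1}\qquad\text{and}\qquad\min(u,u')+1_{D_2}.$$

Both new vectors cover $e$, and both cover every row of $S$ that $u$ and $u'$ both covered. They therefore lie in $Z_0$. Their sum is $u+u'$, so their $g$-values add up to $2g(x)$, and both lie in $Z$.

After finitely many steps all members of the list cover $e$. The sum of the list has not changed, so at each $j\in W$ at most one member differs from $z$. Some member therefore agrees with $z$ on $W$. This proves density, and settles countable sets of rows.

Now call a finite $\sigma\subseteq J$ *good* if every countable set of rows is covered by a member of $K$ equal to $1$ on $\sigma$. We have shown that $\varnothing$ is good. If $\sigma$ is good and $e$ is a row, then $\sigma\cup\{j\}$ is good for some $j\in e$. Otherwise each $j\in e$ has a countable witness $S_j$, and $\{e\}\cup\bigcup_jS_j$ witnesses that $\sigma$ is not good.

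Thus, for each row, the good sets meeting it are cofinal among the good sets under inclusion. Theorem 2 i) gives a directed family of good sets whose union $\Sigma$ meets every row. By monotonicity, $g(1_\sigma)\le g(x)$ for every finite $\sigma\subseteq\Sigma$. Lower semicontinuity gives $g(1_\Sigma)\le g(x)$. $\square$

**Corollary 14.** *If ZFC is consistent, it neither proves nor refutes the following statement: every TU set covering program with countably many variables, at most $\aleph_1$ constraints and an optimal solution has an integral optimal solution.*

*Proof.* The statement fails if $\mathfrak c=\aleph_1$, by Theorem 6. It holds if $\operatorname{cov}(\mathcal M)>\aleph_1$, by Theorem 13. Apply Theorem 2 iii). $\square$

### 5.2 Totally Unimodular Matrices

We next show, in ZFC, that Theorem 6 cannot be achieved with fewer constraints. Let $A$ be TU and let $x$ be a uniformly summable optimal solution. The case of finite $J$ follows from Theorem 1, so let $J=\mathbb N$. Call $u\in\mathcal P_\uparrow\cap[0,1]^J$ *admissible* if it is uniformly summable and $g(u)=g(x)$. Write $O(u)=\{j:u_j=1\}$.

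**Lemma 15** (Splitting)**.** *For every admissible $u$ there are admissible $u^0,u^1$ such that $O(u)\subseteq O(u^0)\cap O(u^1)$ and $O(u^0)\cup O(u^1)$ meets every row.*

*Proof.* Let $\mathcal R$ be the closure of the set of rows in $\{0,1\}^J$. It is compact, and its members still form a TU matrix. Uniform summability gives $1\le u(e)<\infty$ on $\mathcal R$. It also gives an $n$ with $u(e\cap[n])\ge3/4$ for all $e\in\mathcal R$. Put $N=4n$.

Suppose the support of $q\in\mathbb R_+^J$ meets every $e\in\mathcal R$ in a finite set. A *rounding* of $q$ is an integral $\bar q$ with

$$\lfloor q_j\rfloor\le\bar q_j\le\lceil q_j\rceil\quad\forall j\in J,\qquad \lfloor q(e)\rfloor\le\bar q(e)\le\lceil q(e)\rceil\quad\forall e\in\mathcal R.$$

Roundings exist by Theorem 1 i) and compactness, since each condition involves finitely many coordinates of the support. If $q$ has finite support, it is a convex combination of its roundings.

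For $m\ge n$, let $w^m$ be a random rounding of $Nu1_{[m]}$ with that mean. The variable $w^m(e)$ takes at most two consecutive values, and its mean tends to $Nu(e)\ge N$. Hence $\Pr(w^m(e)\ge N)\to1$.

Let $w\in\{0,\dots,N\}^J$ be a limit given by Lemma 8. Then $\mathbb Ew=Nu$, and for each fixed $e\in\mathcal R$ we have $w(e)\ge N$ almost surely. Closed conditions pass to the limit. So almost surely, for all $e\in\mathcal R$ simultaneously,

$$w(e\cap[n])\ge 3N/4-n=N/2\qquad\text{and}\qquad w(e)\le\lceil Nu(e)\rceil<\infty. \tag{5}$$

Given $w$ satisfying (5), let $s$ be a rounding of $2w/N$ and let $z^0$ be a rounding of $s/2$. Put $z^1=s-z^0$ and $v=w-z^0-z^1$. The maps $k\mapsto k-\lceil2k/N\rceil$ and $k\mapsto k-\lfloor2k/N\rfloor$ are non-decreasing on the integers, vanish at $0$, and equal $N-2$ at $N$. Therefore:

(a) $z^0,z^1\in\{0,1\}^J$ and $0\le v\le N-2$;

(b) $z^0+z^1$ covers every $e\in\mathcal R$;

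(c) if $e\in\mathcal R$ and $w(e)\ge N$, then $z^0$, $z^1$ and $v/(N-2)$ all cover $e$.

These choices can be made measurably. The quadruples $(w,z^0,z^1,e)$ that satisfy (a), and violate (b) or (c) at $e$, form an $F_\sigma$ subset of a compact metric space. Its projection is $F_\sigma$, so the triples satisfying (a)–(c) form a Borel set. By the Jankov–von Neumann theorem, a Borel relation between Polish spaces has a universally measurable selector on its domain [11, Theorem 18.1].

By (b) and compactness of $\mathcal R$, there are finite sets $\sigma_k\subseteq O(z^k)$ whose union meets every row. There are countably many pairs of finite sets. So for one fixed pair whose union meets every row, the event $\Omega$ that $\sigma_0\subseteq O(z^0)$ and $\sigma_1\subseteq O(z^1)$ has positive probability. Put $u^k=\mathbb E[z^k\mid\Omega]$, so that $\sigma_k\subseteq O(u^k)$.

Consider the conditional means of $z^0$, $z^1$ and $v/(N-2)$ given $\Omega$, and also given its complement if that has positive probability. By (a) and (c), they lie in $\mathcal P_\uparrow\cap[0,1]^J$. The vector $u$ is a convex combination of them with positive coefficients.

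It follows that $O(u)\subseteq O(u^k)$. Also, $u^k$ is at most a constant multiple of $u$, so it is uniformly summable. Finally $g(u^k)=g(x)$, because $g$ is affine on $\mathcal P_\uparrow$ and $u$ minimizes it. $\square$

**Theorem 16.** *A TU set covering program with countably many variables, fewer than $\mathfrak c$ constraints and a uniformly summable optimal solution has a 0/1 optimal solution.*

*Proof.* Starting from $x$, iterate Lemma 15 to obtain an admissible $u^\beta$ for every finite binary word $\beta$. For $\alpha\in\{0,1\}^{\mathbb N}$, let $z^\alpha$ be the indicator of the increasing union $\bigcup_nO(u^{\alpha|n})$. Monotonicity and lower semicontinuity give $g(z^\alpha)\le g(x)$.

If $\alpha\ne\alpha'$, the splitting at their longest common prefix shows that $z^\alpha+z^{\alpha'}$ covers every row. So each row is missed by $z^\alpha$ for at most one $\alpha$. As there are fewer than $\mathfrak c$ rows, some $z^\alpha$ covers them all. $\square$

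Since $\operatorname{cof}(\mathcal N)<\mathfrak c$ is consistent, the next result shows that ZFC cannot prove Theorem 16 for balanced matrices.

**Proposition 17.** *There is a balanced set covering program with countably many variables and at most $\operatorname{cof}(\mathcal N)$ constraints that has a uniformly summable optimal solution, but no integral optimal solution.*

*Proof.* Use Example 5 with $k_n=n+1$, so that $r_n=1/(n+1)$.

Suppose some submatrix is the incidence matrix of a cycle of length at least three, and let $t$ be a deepest column in it. Each of the two neighbours of $t$ on the cycle is an ancestor or a sibling of $t$. An ancestor would lie in both cycle rows through $t$, which is impossible. So both neighbours are siblings, and both rows are the node row of the parent of $t$, which is again impossible. The matrix is therefore balanced, for any set $B$ of branches.

A *level-$n$ rule* assigns a child to each node of depth $n-1$. There are finitely many such rules, and we code them by integers. Close the family of Theorem 2 ii) under finite changes that preserve $|\varphi(n)|\le n$. Its size is unchanged, and every sequence $(\pi_n)$ of rules now satisfies $\pi_n\in\varphi(n)$ for all $n$, for some $\varphi$.

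For each $\varphi$, choose a branch that at every level $n$ avoids the children assigned by the rules in $\varphi(n)$. This is possible because there are $n+1$ children and at most $n$ rules. Let $B$ consist of these branches.

If $z$ is integral and optimal, then by (2) every node has at most one child in the support of $z$. Choose rules $\pi_n$ that assign this child whenever it exists. The branch of a corresponding $\varphi$ is not covered by $z$, a contradiction. $\square$

## 6 Extreme Point Structure

We now allow arbitrary $I$ and $J$. In [14, Theorem 18], integrality of the extreme points of $\mathcal P_\uparrow$ is deduced from that of truncations which keep finitely many columns and all rows. That hypothesis is too weak as stated.

**Example 18.** Take the vertex cover constraints of infinitely many disjoint triangles, with unit costs, and add one more variable $x_0$ to every constraint. A finite set of columns misses some triangle. Its truncation is therefore empty or equal to $\{x\ge0:x_0\ge1\}$, and has no fractional extreme point. The boundedness condition [14, Assumption 2] also holds. Yet the point with $x_0=0$ and all other coordinates $1/2$ is extreme.

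With Assumption 1 instead, the conclusion holds for every closed value set containing $0$. No condition on cardinality, boundedness or summability is needed.

**Theorem 19.** *Under Assumption 1, every extreme point of $\mathcal P_\uparrow$ lies in $F^J$.*

*Proof.* Let $x$ be extreme, and let $I_f=\{i:a_i\cdot x<\infty\}$. Suppose $p\in[0,1]$ and $0\le u\le x$ satisfy

$$a_i\cdot u\ge pb_i\quad\text{and}\quad a_i\cdot(x-u)\ge(1-p)b_i\qquad\forall i\in I_f. \tag{6}$$

We claim that $u=px$. Indeed, the points

$$x+\tfrac12(u-px)=\big(1-\tfrac p2\big)x+\tfrac12u,\qquad x-\tfrac12(u-px)=\tfrac{1+p}2\,x+\tfrac12(x-u)$$

satisfy the rows in $I_f$ by (6). They satisfy the other rows because they dominate $x/2$. Their midpoint is $x$, so they coincide.

Suppose now that $x_j$ has distance $\delta>0$ from $F$. For $z^\nu$ from Lemma 7, let $\Omega_\nu$ be the event $z^\nu_j>x_j$, and put

$$p_\nu=\Pr(\Omega_\nu),\qquad u^\nu=\mathbb E[z^\nu1_{\Omega_\nu}],\qquad v^\nu=\mathbb Ez^\nu-u^\nu .$$

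The vectors $u^\nu,v^\nu$ lie in the compact box $\prod_k[0,2x_k]$. On this box, the row functionals indexed by $I_f$ are continuous. A cluster point $(p,u,v)$ of the net therefore satisfies $u+v\le x$, and $a_i\cdot u\ge pb_i$ and $a_i\cdot v\ge(1-p)b_i$ for $i\in I_f$.

The claim, applied to $(p,u)$ and to $(1-p,v)$, gives $u=px$ and $v=(1-p)x$. On the other hand, $u_j\ge p(x_j+\delta)$ and $v_j\le(1-p)(x_j-\delta)$. The first inequality forces $p=0$ and the second forces $p=1$, a contradiction. $\square$

Taking $F=\{0,1/2,1\}$ recovers the half-integrality of fractional vertex cover polyhedra [14, Corollary 19]. The theorem also explains the geometry of our examples.

**Corollary 20.** *In the programs of Theorem 6, Theorem 10 ii) and Proposition 17, all extreme points of $\mathcal P_\uparrow$ are integral, and the optimal solutions form a non-empty face without extreme points.*

*Proof.* Each program satisfies Assumption 1 with $F=\mathbb Z_+$ and has a finite, attained optimum. An extreme point of its optimal face would be extreme in $\mathcal P_\uparrow$, and hence an integral optimal solution. $\square$
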